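\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\RF}{\mathsf{RF}_B}
\newcommand{\RFi}{\mathsf{RF}_B^{\backslash i}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\tree}{\mathsf{TREE}}

\title{The Sharp Trade-off between Inflation and Coverage\\ for Random-Forest Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wu and Nettleton showed that the out-of-bag prediction interval of a random forest, widened by $\eps$, loses at most $O(1/(\eps\sqrt n))$ of its nominal coverage when responses are bounded and there are many trees. We determine how far this can be improved. Over all bounded bagged algorithms, the worst expected loss of training-conditional coverage has exact order $\min\{1,1/(n\eps^2)+1/\sqrt{n\eps}\}$ for $\eps\le1/\ln n$. For $\eps\le n^{-1/3}$ this is the square of the known bound, and the greedy forest with the default tree settings of \texttt{randomForest} attains it in two dimensions, even for marginal coverage. Some widening is indispensable: on a fixed distribution with four support points, the coverage of that forest tends to zero if $\eps=o(n^{-1/2})$ and the number of trees grows faster than $n$.
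\end{abstract}

\section{Introduction}
A random forest (RF) \cite{breiman} comes with an inexpensive prediction interval (PI): its prediction, plus or minus a quantile of its out-of-bag (OOB) errors \cite{johansson,zhang}. Wang, Wu and Nettleton \cite{wwn} gave this interval a finite-sample guarantee by combining the stability of bagging \cite{sbw} with the analysis of the jackknife in \cite{barber}. For bounded responses, deleting one of $n$ training points changes a prediction by more than $\eps$ with probability at most $\nu\asymp1/(n\eps^2)$. Inflating the PI by $\eps$ then gives coverage at least $1-\alpha-2\sqrt\nu$, apart from terms due to the finite number $B$ of trees.

That result leaves two questions. Is the square root needed? And does an actual forest ever need the inflation, given that the plain interval works well in experiments? We show that the answers are no and yes, respectively.

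\subsection{A smaller loss of coverage}
\begin{theorem}[Coverage guarantee, informal]
For any bagged algorithm with bounded predictions and enough bags, the coverage of the $\eps$-inflated OOB interval, conditional on the training data, falls short of $1-\alpha$ by
\begin{equation}\label{eq:rate}
O\left(\frac1{n\eps^2}+\frac1{\sqrt{n\eps}}\right)
\end{equation}
in expectation. The $\eps$-deflated interval overcovers by at most the same amount.
\end{theorem}
The proof uses a property of bagging besides stability. The effects of resampling each of the $n$ points, added \emph{with their signs}, have bounded second moment. This limits how often prediction errors can change places across a given quantile, even though that quantile moves with the data.

\subsection{Matching examples}
\begin{theorem}[Optimality, informal]
Neither term of (\ref{eq:rate}) can be improved. The first is attained by the default greedy RF with two features, for both undercoverage and overcoverage.
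\end{theorem}
\begin{theorem}[Zero coverage, informal]
For every $\alpha$ there is a fixed bounded distribution on which the uninflated OOB interval of the default RF with $B\gg n$ trees has coverage tending to $0$.
\end{theorem}
The cause is the greedy choice of splits. In our example, one more copy of an observation favors a root split that makes the forest's prediction for that same observation worse. Its OOB error is therefore systematically too small.

In all, we
\begin{itemize}
\item replace $\sqrt\nu$ by $O(\nu)$ in both coverage bounds of \cite{wwn} when $\eps\le n^{-1/3}$, and remove the assumption of distinct errors from the bound on overcoverage;
\item find the exact order of the worst training-conditional loss;
\item show that the smallest $\delta_n$ for which inflation by $\delta_n$ guarantees coverage $1-\alpha-\delta_n$ has order $n^{-1/3}$, where the earlier bound gives $n^{-1/4}$; and
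\item show that the plain OOB interval of the default RF can fail completely.
\end{itemize}

\section{Concepts of coverage}
The training set $D$ consists of iid points $z_i=(X_i,Y_i)$, $i\in[n]$, with law $\mu$. We take $n\ge20$. A bag is a sequence of $n$ uniform draws from $D$ with replacement. A base algorithm is any measurable rule that turns the points of a bag and an independent seed into a predictor $\tree$. As in \cite{wwn}, $\RF$ is the average of $B$ independent base predictors, and $\RFi$ is the average of those whose bags omit $i$ (zero if there are none). For $B=\infty$ these are the conditional expectations $\rf$ and $\rf^{\backslash i}$. Thus $\rf^{\backslash i}$ is a symmetric function of $D^{-i}$, the data without $z_i$.

The OOB errors are $R_i=|Y_i-\RFi(X_i)|$. Put $k=\lfloor\alpha(n+1)\rfloor$ and let $q_{n,\alpha}\{R_i\}$ be the $k$th largest of them, or $\infty$ if $k=0$. This is the quantile used in \cite{wwn}.

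\begin{definition}[Conditional miscoverage]
For $\alpha\in(0,1)$ and $\eps\in\mathbb R$, let
\[
H_B(\alpha,\eps)=\mu\big\{(x,y):|y-\RF(x)|>q_{n,\alpha}\{R_i\}+\eps\big\}.
\]
The \emph{marginal loss} of coverage is $\E H_B-\alpha$. The \emph{conditional loss} is $\E(H_B-\alpha)_+$, which is at least as large.
\end{definition}

\begin{definition}[Default random forest]\label{def:default}
With $d$ features, a node with at most five in-bag points is a leaf. At any other node, $\max\{1,\lfloor d/3\rfloor\}$ features are drawn at random, and the split along them that most reduces the sum of squares is made. If none reduces it, in particular if the drawn features are constant in the node, the node is a leaf. A leaf predicts its mean response. Ties between splits may be broken in any way.
\end{definition}
These are the default regression trees of the \texttt{R} package \texttt{randomForest} \cite{liaw}, the implementation considered in \cite{wwn}.

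\section{Coverage guarantees}
\subsection{Derandomized forests}
Suppose every base predictor trained on a bag from $D$ satisfies $|\tree|\le Z$, where $Z$ is a function of $D$ and $M^2=\E Z^2<\infty$. For the RF we may take $Z=\max_i|Y_i|$, so that $M^2/(n\eps^2)$ has the order of the parameter $\nu$ in \cite[Theorem 6]{wwn}.

\begin{theorem}[Coverage of derandomized forests]\label{thm:upper}
For $\alpha\in(0,1)$ and $\eps,\delta>0$, each of the events
\[
H_\infty(\alpha,\eps)>\alpha+4\delta\qquad\text{and}\qquad H_\infty(\alpha,-\eps)<\alpha-1/n-4\delta
\]
has probability at most
\begin{equation}\label{eq:tail}
\p\left(\frac{8Z^2}{n\eps^2}>\delta\right)+\frac{1/4+12M/\eps}{n\delta^2}.
\end{equation}
Consequently, $\E(H_\infty(\alpha,\eps)-\alpha)_+$ and $\E(\alpha-H_\infty(\alpha,-\eps))_+$ are each at most
\[
\frac{32M^2}{n\eps^2}+28\sqrt{\frac M{n\eps}}+\frac5{\sqrt n}.
\]
\end{theorem}
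For each $j$, the proof considers a smoothed indicator $w_j$ of the test points on which $\rf^{\backslash j}$ makes its largest errors. Its threshold is chosen so that $w_j$ has a prescribed mass under $\mu$. The random thresholds then cancel from an identity comparing $w_j$ with $w_1$, and we obtain $\sum_j\E\|w_j-w_1\|^2=O(M/\eps)$. The same identity controls the number of indices $j$ whose threshold lies on the wrong side of the OOB quantile. All proofs are in the Appendix.

\begin{remark}
If $Y$ has a conditional density given $X$ bounded by $C$, then $|H_\infty(\alpha,0)-H_\infty(\alpha,\pm\eps)|\le2C\eps$. For bounded $M$, the plain interval therefore satisfies $\E|H_\infty(\alpha,0)-\alpha|=O(n^{-1/3})$. We do not claim that this last rate is optimal.
\end{remark}

\subsection{Finite-$B$ forests}
\begin{corollary}[Coverage of finite forests]\label{cor:finite}
If $|\tree|\le1$ and $0<\eps\le1$, then $\E(H_B(\alpha,\eps)-\alpha)_+$ and $\E(\alpha-H_B(\alpha,-\eps))_+$ are each at most
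\[
\frac{128}{n\eps^2}+\frac{45}{\sqrt{n\eps}}+5e^{-B\eps^2/288}.
\]
\end{corollary}

\section{Limits of random-forest prediction intervals}
\subsection{Comparison with related results}
The term $2\sqrt\nu$ originates in \cite[Theorem 5]{barber}. It is inherited by the stability-based guarantees for bagged predictors in \cite{kim,sbw,wwn}. Table \ref{tab} compares it with our rate. The stability bound itself is optimal up to a constant \cite{sbw}, and has been extended to other output spaces and perturbations \cite{sbw2,bs}. Our gain comes from the passage from stability to coverage.

Training-conditional guarantees for general stable algorithms appear in \cite{sl,als,lb}. For example, the bound of \cite[Theorem 3.2]{lb} for the inflated jackknife+ involves $(\beta_m/\eps)^{1/3}$, where $\beta_m$ is the mean change of a prediction when $m$ points are added. Barber et al.\ \cite{barber} show that the jackknife can have zero coverage for a pathological unstable algorithm. Our zero-coverage example uses a standard algorithm that is provably stable.

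Several of our tools are classical. The identity in Lemma \ref{lem:energy} adapts the exchangeable-pair argument for concentration inequalities in Stein's method \cite{cgs}. Lemma \ref{lem:var} is a leave-one-out variance calculation in the manner of \cite{rw}. Majority rules, used in Theorem \ref{thm:vote}, are a known source of lower bounds for cross-validation \cite{kr,nuw}.

\begin{table}[h]
\centering
\caption{Guarantees for the OOB interval with bounded responses and many trees, up to constants}\label{tab}
\begin{tabular}{lll}
\toprule
 & Earlier \cite{barber,sbw,wwn} & This work\\
\midrule
Type of coverage & Marginal & Conditional and marginal\\
Loss at inflation $\eps$ & $1/(\eps\sqrt n)$ & $1/(n\eps^2)+1/\sqrt{n\eps}$\\
Inflation for loss $\delta\ge n^{-1/3}$ & $1/(\delta\sqrt n)$ & $1/\sqrt{\delta n}$\\
Inflation equal to loss & $n^{-1/4}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
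\end{table}

\subsection{Examples for the default random forest}
Both examples come from one family. Take $a,\gamma>0$ with $b\equiv1-(1+\gamma)a>\gamma a$, take $v\in[0,1]$, and put
\[
\theta=\frac\gamma{1+\gamma},\qquad s=\frac12\sqrt{\frac{\theta(a+b)}b}<\frac12 .
\]
There are three groups of observations:
\begin{equation}\label{eq:family}
\begin{array}{cccl}
\text{group}&\text{probability}&X&Y\\ \hline
O&b&(0,0)&\pm1\text{ with probability }v/2\text{ each, and otherwise }0\\
P&a&(1,1)&s\\
Q&\gamma a&(2,1)&s+1/2
\end{array}
\end{equation}
The value of $s$ makes the root splits $O\,|\,PQ$ and $OP\,|\,Q$ equally good in the population. An extra observation in $P$ favors the first. After that split, $P$ and $Q$ may end in the same leaf, whereas after the second they cannot. With $m=na$, the test error at $P$ consequently exceeds the OOB error by about $m^{-1/2}$. Taking $m\asymp\eps^{-2}$ and placing $P$ at the quantile loses coverage $a\asymp1/(n\eps^2)$.

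\begin{theorem}[Marginal loss of the default forest]\label{thm:cart}
Fix $\alpha\in(0,1)$, let $0<\eps_n=o((n\ln n)^{-1/4})$, and put
\[
a=\min\left\{\frac\alpha6,\ \frac{1-\alpha}6,\ \frac1{n(2000\eps_n)^2}\right\}.
\]
For all large $n$, there is a distribution of the form (\ref{eq:family}) on which the default RF has $\E H_\infty(\alpha,\eps_n)\ge\alpha+a/4$, and another on which it has $\E H_\infty(\alpha,-\eps_n)\le\alpha-a/4$.
\end{theorem}

\begin{theorem}[Zero asymptotic coverage]\label{thm:zero}
Fix $\alpha\in(0,1)$, and take (\ref{eq:family}) with $a=1-3\alpha/8$, $\gamma a=\alpha/8$ and $v=1$. If $B/n\to\infty$ and $0\le\eps_n=o(n^{-1/2})$, then the default RF satisfies
\[
\p\big(|Y-\RF(X)|\le q_{n,\alpha}\{R_i\}+\eps_n\big)\to0 .
\]
\end{theorem}
In contrast, Corollary \ref{cor:finite} gives asymptotic coverage at least $1-\alpha$ for these forests once $\eps_n\sqrt n\to\infty$. The responses in Theorem \ref{thm:zero} are discrete, so it does not conflict with the asymptotic results of \cite{zhang,wwn}.

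\subsection{The exact trade-off}
The second term of (\ref{eq:rate}) comes from many small cells, each of which holds a close vote.

\begin{theorem}[Conditional loss of bagged votes]\label{thm:vote}
Fix $\alpha\in(0,1)$, and suppose $n\eps_n^3\to\infty$ and $\eps_n=O(1/\ln n)$. For all large $n$ there are a distribution and a base algorithm, with responses and predictions in $[-1,1]$, such that $\E(H_\infty(\alpha,\eps_n)-\alpha)_+\ge c_\alpha/\sqrt{n\eps_n}$. Here $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

\begin{theorem}[Exact trade-off]\label{thm:sharp}
Fix $\alpha\in(0,1)$. Let $n\ge n_0(\alpha)$, $0<\eps\le1/\ln n$ and $144\,\eps^{-2}\ln n\le B\le\infty$. Then
\[
\sup\ \E(H_B(\alpha,\eps)-\alpha)_+\asymp\min\left\{1,\ \frac1{n\eps^2}+\frac1{\sqrt{n\eps}}\right\},
\]
where the supremum is over all distributions and base algorithms with responses and predictions in $[-1,1]$. If also $\eps\le n^{-1/3}$, then for the default RF,
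\[
\sup_\mu\big(\E H_B(\alpha,\eps)-\alpha\big)\asymp\sup_\mu\big(\alpha-\E H_B(\alpha,-\eps)\big)\asymp\min\left\{1,\frac1{n\eps^2}\right\},
\]
where $\mu$ ranges over distributions on $\mathbb R^2\times[-1,1]$. The implied constants depend only on $\alpha$.
\end{theorem}

\subsection{Limitations of the results}
Our constants are large, so the improvement concerns rates. The examples need $B$ to grow with $n$ and say nothing about a fixed number of trees. Theorems \ref{thm:cart} and \ref{thm:zero} use the stopping rule in Definition \ref{def:default}, and do not apply to implementations that redraw features until a split is found. Theorem \ref{thm:vote} uses a voting rule in place of least-squares trees. For $\eps\gg n^{-1/3}$, the exact \emph{marginal} loss remains open.

\section{Conclusion}
For $n^{-1/2}\le\eps\le n^{-1/3}$ and many trees, the worst coverage loss of the inflated random-forest interval is proportional to the stability parameter $1/(n\eps^2)$. At larger inflations, a second term $1/\sqrt{n\eps}$ governs the conditional loss of bagging. Below $n^{-1/2}$, even the default greedy forest can lose all of its coverage.

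\appendix
\section{Proof of Theorem \ref{thm:upper}}
For $z=(x,y)$, write $e(z)=|y-\rf(x)|$, $e_j(z)=|y-\rf^{\backslash j}(x)|$ and $\Delta_j(z)=|\rf(x)-\rf^{\backslash j}(x)|$. Then $R_j=e_j(z_j)$ and $|e-e_j|\le\Delta_j$. Integrals and $L^2$ norms $\|\cdot\|$ are taken over $z\sim\mu$ with $D$ fixed. The symbol $\E_j$ denotes expectation over $z_j$ alone.

\subsection{Two properties of bagging}
By \cite[Theorem 6]{sbw2}, bagging an algorithm with outputs in $[-Z,Z]$ gives $n^{-1}\sum_j\Delta_j^2\le Z^2p/((n-1)(1-p))$ on every dataset, where $p=1-(1-1/n)^n$. We apply this for fixed $D$ and $x$. Since $n\ge20$,
\begin{equation}\label{eq:stab}
\sum_{j=1}^n\Delta_j(z)^2\le2Z^2\quad\text{for all }D,z .
\end{equation}
The second property concerns a signed sum.

\begin{lemma}\label{lem:signed}
Fix $x$, and let $f=\rf^{\backslash1}(x)$ and $Lf=\sum_{j=2}^n(f-\E_jf)$. Then $\E(Lf)^2\le4M^2$.
\end{lemma}
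\begin{proof}
Write $f=\E_rT_r$, where $r$ is uniform on $\{2,\dots,n\}^n$ and $T_r$ is the prediction at $x$ from bag $r$, averaged over the seed. Let $f=\sum_Af^A$ and $T_r=\sum_AT_r^A$ be the orthogonal Hoeffding decompositions in $z_2,\dots,z_n$. Then $Lf=\sum_A|A|f^A$.

The component $T_r^A$ vanishes unless every index of $A$ occurs in $r$. Multinomial counts are negatively associated \cite{jp}, so this has probability at most $[1-(1-\frac1{n-1})^n]^{|A|}\le(2/3)^{|A|}$. By Cauchy--Schwarz, $(f^A)^2\le(2/3)^{|A|}\E_r(T_r^A)^2$. Since $l^2(2/3)^l\le4$ for all integers $l\ge0$,
\[
\E(Lf)^2=\sum_A|A|^2\,\E(f^A)^2\le4\,\E_r\sum_A\E(T_r^A)^2=4\,\E_r\E T_r^2\le4M^2.\qedhere
\]
\end{proof}

\subsection{Controlling exchanges across a quantile}
Fix $\beta\in(0,1)$ and let $\lambda=\eps/2$. Define
\[
w_j=\min\{1,(e_j-t_j)_+/\lambda\},\qquad\rho_j=e_j-t_j-\lambda w_j,
\]
where $t_j$ is the smallest real number for which $\int w_j=\beta$. It exists because the integral decreases continuously from $1$ to $0$ as the threshold increases. These objects are symmetric functions of $D^{-j}$. Observe that
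\begin{equation}\label{eq:sign}
\rho_j>0\ \Rightarrow\ w_j=1,\qquad\rho_j<0\ \Rightarrow\ w_j=0 .
\end{equation}
Let $G=\sum_{j=1}^n\int|w_j-w_1||\rho_j|$.

\begin{lemma}\label{lem:energy}
$\lambda\sum_{j=2}^n\E\|w_j-w_1\|^2+2\,\E G\le4M$.
\end{lemma}
\begin{proof}
Substitute $e_j=t_j+\lambda w_j+\rho_j$. The thresholds drop out because $\int(w_j-w_1)=0$, and (\ref{eq:sign}) gives
\[
\int(w_j-w_1)(e_j-e_1)=\lambda\|w_j-w_1\|^2+\int|w_j-w_1|\,(|\rho_j|+|\rho_1|).
\]
The left side is at most $2Z$, hence integrable. Swapping $z_1$ and $z_j$ preserves the law of $D$ and swaps the subscripts. Taking expectations and summing over $j\ge2$ therefore gives
\[
\lambda\sum_{j\ge2}\E\|w_j-w_1\|^2+2\,\E G=2\sum_{j\ge2}\E\int w_1(e_1-e_j).
\]
Let $\zeta(z)=\operatorname{sign}(\rf^{\backslash1}(x)-y)$. Then $e_1-e_j\le\zeta\cdot(\rf^{\backslash1}-\rf^{\backslash j})$. Both $w_1$ and $\zeta$ depend on the data only through $D^{-1}$. Moreover, $D^{-j}$ is $D^{-1}$ with $z_j$ replaced by the independent point $z_1$, so $\E[\rf^{\backslash j}\mid D^{-1}]=\E_j\rf^{\backslash1}$. The right side is thus at most $2\,\E\int w_1\zeta\,L\rf^{\backslash1}$, which is at most $4M$ by Lemma \ref{lem:signed}.
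\end{proof}

\begin{lemma}\label{lem:var}
The sum $V=\sum_jw_j(z_j)$ has mean $\beta n$ and variance at most $n(1/4+4M/\eps)$.
\end{lemma}
\begin{proof}
Let $u_j=w_j(z_j)-\beta$. Then $\E_ju_j=0$ and $\E u_j^2\le1/4$. For $i\ne j$, the identities $\E_iu_i=\E_ju_j=0$, Cauchy--Schwarz and symmetry give
\[
\E u_iu_j=\E[(u_i-\E_ju_i)(u_j-\E_iu_j)]\le\E(u_i-\E_ju_i)^2=\tfrac12\E\|w_i-w_j\|^2 .
\]
For the last equality, replace $z_j$ in $D^{-i}$ by an independent copy. The two resulting datasets have, up to order, the joint law of $(D^{-i},D^{-j})$, and they are independent of $z_i$. Summing and using Lemma \ref{lem:energy}, we get $\operatorname{Var}V\le n/4+2nM/\lambda$.
\end{proof}

\subsection{The inflated interval}
Let $q=q_{n,\alpha}\{R_i\}$, $H=H_\infty(\alpha,\eps)$ and $\beta=\alpha+3\delta$. We may assume $k\ge1$ and $\beta<1$, since otherwise $H>\alpha+4\delta$ is impossible. By Lemmas \ref{lem:energy} and \ref{lem:var}, and the inequalities of Markov and Chebyshev, the conditions
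\begin{equation}\label{eq:good}
2Z^2/\lambda^2\le\delta n,\qquad|V-\beta n|\le\delta n,\qquad G<\lambda\delta^2n/2
\end{equation}
all hold outside an event whose probability is at most (\ref{eq:tail}). Assume that they hold.

Let $J=\{j:t_j<q\}$. If $j\notin J$ and $w_j(z_j)>0$, then $R_j>q$. There are at most $k-1\le\alpha n$ such indices, so $|J|\ge V-\alpha n\ge2\delta n$. By (\ref{eq:stab}), at every $z$,
\begin{equation}\label{eq:sumJ}
\sum_{j\in J}(\lambda-\Delta_j)\ge\sum_{j\in J}\left(\frac\lambda2-\frac{\Delta_j^2}{2\lambda}\right)\ge\frac\lambda2\left(|J|-\frac{2Z^2}{\lambda^2}\right)\ge\frac{\lambda\delta n}2 .
\end{equation}
Let $U=\{e>q+2\lambda\}$, so that $\mu(U)=H$. On $U$, for $j\in J$, we have $\rho_j\ge e_j-t_j-\lambda\ge\lambda-\Delta_j$. By (\ref{eq:sign}),
\[
|w_j-w_1||\rho_j|\ge(1-w_1)(\rho_j)_+\ge(1-w_1)(\lambda-\Delta_j).
\]
Sum over $J$ and integrate over $U$ to get $G\ge\frac12\lambda\delta n\int_U(1-w_1)\ge\frac12\lambda\delta n(H-\beta)$. The last condition of (\ref{eq:good}) now gives $H<\alpha+4\delta$.

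\subsection{The deflated interval and the expectations}
Now let $H=H_\infty(\alpha,-\eps)$ and $\beta=\alpha-1/n-3\delta$. We may assume $\beta>0$, which implies $k\ge1$. Assume (\ref{eq:good}) for this $\beta$, and put $J=\{j:t_j>q-\lambda\}$. At least $k\ge\alpha n-1$ indices have $R_j\ge q$, and those outside $J$ have $w_j(z_j)=1$. Hence $|J|\ge k-V\ge2\delta n$, and (\ref{eq:sumJ}) holds again.

Let $U=\{e\le q-2\lambda\}$, so that $\mu(U)=1-H$. On $U$, for $j\in J$, we have $-\rho_j\ge t_j-e_j\ge\lambda-\Delta_j$. Thus $|w_j-w_1||\rho_j|\ge w_1(\lambda-\Delta_j)$, and $G\ge\frac12\lambda\delta n\int_Uw_1\ge\frac12\lambda\delta n(\beta-H)$. This gives $H>\alpha-1/n-4\delta$.

The bounds in expectation follow by integrating over $\delta$, using $\int_0^\infty\min\{1,C/\delta^2\}\,d\delta=2\sqrt C$. \qed

\section{Proof of Corollary \ref{cor:finite}}
The following comparison, which uses the concentration argument of \cite{wwn}, also transfers our examples to finite $B$.

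\begin{lemma}\label{lem:transfer}
Suppose $|\tree|\le1$. Let $0<h\le1$, $u\ge0$ and $\tau=2e^{-Bh^2/9}$. There is a random variable $\Xi\ge0$ with $\E\Xi\le\tau+\tau\min\{n,1/u\}$ such that, for $0<\alpha<1-u$ and all real $\eps$,
\[
H_B(\alpha,\eps+2h)\le H_\infty(\alpha+u,\eps)+\Xi,\qquad H_\infty(\alpha,\eps+2h)\le H_B(\alpha+u,\eps)+\Xi .
\]
\end{lemma}
\begin{proof}
The number $B_i$ of bags omitting $i$ is binomial with success probability at least $1/3$. Hoeffding's inequality, conditional on $D$ and $B_i$, gives
\[
\p\big(|\RFi(X_i)-\rf^{\backslash i}(X_i)|>h\big)\le2\,\E e^{-B_ih^2/2}\le2\exp\{-B(1-e^{-h^2/2})/3\}\le\tau .
\]
The same bound holds for $|\RF(X)-\rf(X)|$. Let $\mathcal F$ be the event that more than $un$ OOB errors differ by more than $h$ between the two forests. Set $\Xi=\mu(|\RF-\rf|>h)+\I\{\mathcal F\}$. Markov's inequality gives the bound on $\E\Xi$.

We have $\lfloor(\alpha+u)(n+1)\rfloor\ge k+\lfloor un\rfloor$. So, off $\mathcal F$, the level-$\alpha$ quantile of either forest is at least the level-$(\alpha+u)$ quantile of the other minus $h$. Both inequalities follow.
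\end{proof}

Take $h=\eps/4$ and $u=\sqrt\tau$. Then
\[
H_B(\alpha,\eps)\le H_\infty(\alpha+u,\eps/2)+\Xi,\qquad H_B(\alpha,-\eps)\ge H_\infty(\alpha-u,-\eps/2)-\Xi .
\]
If a shifted level falls outside $(0,1)$, the corresponding loss is trivially at most $u$. Otherwise apply Theorem \ref{thm:upper} with $M=1$, and note that $u+\E\Xi\le3\sqrt\tau\le5e^{-B\eps^2/288}$. \qed

\section{Proofs of Theorems \ref{thm:cart} and \ref{thm:zero}}
\subsection{The trees}
Consider a bag from (\ref{eq:family}) with group sizes $N_O^*,N_P^*,N_Q^*$ and mean response $\bar Y_O^*$ in $O$. Call it regular if all three sizes exceed five and $|\bar Y_O^*|<s$. Suppose it is regular, and put $\theta^*=N_Q^*/(N_P^*+N_Q^*)$.

Each node draws one of the two features. At the root, the second feature gives the split $O\,|\,PQ$. The first offers $O\,|\,PQ$ and $OP\,|\,Q$. Beyond the sum of squares within $O$, these leave
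\[
N_P^*\,\theta^*/4\qquad\text{and}\qquad N_P^*(s-\bar Y_O^*)^2N_O^*/(N_O^*+N_P^*),
\]
respectively. Let $I$ be the probability that $O\,|\,PQ$ is then chosen. It equals $1$ if $S^*>0$ and $0$ if $S^*<0$, where
\[
S^*=\ln\frac{4(s-\bar Y_O^*)^2N_O^*}{\theta^*(N_O^*+N_P^*)} .
\]
Either feature splits a node $OP$, but only the first splits a node $PQ$. Hence $O$ always has its own leaf, while $P$ and $Q$ share a leaf with probability $(1+I)/4$.

Identify $P$ and $Q$ with their support points. Let $T_P$ be prediction minus response at $P$, and $T_Q$ response minus prediction at $Q$, both averaged over the seed. They are always bounded by $2$ in absolute value, and on regular bags
\begin{equation}\label{eq:trees}
T_P=\theta^*(1+I)/8,\qquad T_Q=(1-\theta^*)(1+I)/8,\qquad\tree(0,0)=\bar Y_O^* .
\end{equation}

\subsection{The gap between test and OOB errors}
Let $e(z)$ be the error of $\rf$ at a support point $z$, and let $R(z)$ be the common OOB error of the training points equal to $z$. Put $c_P=\theta/8$ and $c_Q=(1-\theta)/8$. Define
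\[
\chi(P)=1-\theta-\frac a{a+b}>0,\qquad\chi(Q)=-\frac{1-\theta}\gamma,\qquad\chi((0,0),y)=\frac ab\left(\frac a{a+b}-\frac{2y}s\right).
\]
Then $\int\chi=0$, and
\begin{equation}\label{eq:sigma}
\sigma^2\equiv\frac1a\int\chi^2=\chi(P)^2+\gamma\chi(Q)^2+\frac ab\left[\Big(\frac a{a+b}\Big)^2+\frac{4v}{s^2}\right].
\end{equation}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{lemma}\label{lem:gap}
Fix $\gamma$, and let $a,v$ vary with $n$ so that $m=na\to\infty$. Then $W=\sum_i\chi(z_i)/(\sigma\sqrt m)$ converges in law to $N(0,1)$, and for $z\in\{P,Q\}$,
\[
e(z)=c_z(1+\Phi(W))+o_{\p}(1),\qquad\sqrt m\,\big(e(z)-R(z)\big)=\frac{c_z\chi(z)}\sigma\,\phi(W)+o_{\p}(1).
\]
The full and OOB predictions at $(0,0)$ tend to $0$ in probability.
\end{lemma}
\begin{proof}
For fixed $\gamma$, the numbers $b,s,\sigma$ are bounded away from $0$ and $\infty$, and $\chi$ is bounded. Lindeberg's theorem gives the first claim.

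Let $N_O,N_P,N_Q$ be the group sizes in $D$, and consider
\begin{equation}\label{eq:stats}
\Big(\frac{N_P}m,\ \frac{N_Q}{\gamma m},\ \frac{N_O}{nb},\ \frac1{nb}\sum_{i\in O}Y_i\Big).
\end{equation}
By Chebyshev's inequality, this vector is $(1,1,1,0)+O_{\p}(m^{-1/2})$, and $m^{-1}\sum_i\chi(z_i)^2=\sigma^2+o_{\p}(1)$. It suffices to argue along deterministic sequences of datasets for which these relations hold with $O$ and $o$. Passing to a subsequence, we may assume that the parameters converge and that $W\to w$. Stars refer to a bag drawn from all of $D$.

The bag's version of (\ref{eq:stats}) is also $(1,1,1,0)+O_{\p^*}(m^{-1/2})$. The same is true of a bag that omits a given index. Such bags are regular with probability tending to one, and (\ref{eq:trees}) gives the claim about $(0,0)$.

By the choice of $s$, the function $S^*$ vanishes at $(1,1,1,0)$. Its Taylor expansion there gives
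\[
\sqrt m\,S^*=m^{-1/2}\sum_{l=1}^n\chi(z_l^*)+o_{\p^*}(1).
\]
By Lindeberg's theorem,
\[
\Big(\frac{\sqrt m\,S^*}\sigma-W,\ \frac{\sqrt m\,(N_z^*-N_z)}{N_z}\Big)
\]
converges in law to a centered Gaussian pair $(G_1,G_2)$ with $\E G_1^2=1$. Also $\E G_1G_2=\lim\chi(z)/\sigma$, because $\operatorname{Cov}^*(\sum_l\chi(z_l^*),N_z^*/N_z)=\chi(z)-n^{-1}\sum_i\chi(z_i)$. By (\ref{eq:trees}), $T_z$ converges jointly with this pair to $c_z(1+\I\{G_1>-w\})$. Ties have limiting probability zero. Thus $e(z)=|\E^*T_z|\to c_z(1+\Phi(w))$.

Omitting one copy of $z$ multiplies the probability of each sequence of in-bag values by
\[
\Lambda=(1-1/N_z)^{N_z^*}(1-1/n)^{-n}.
\]
Hence $R(z)=|\E^*T_z\Lambda|$. Expanding the logarithm gives $\ln\Lambda=-(N_z^*-N_z)/N_z+O_{\p^*}(1/m)$, so $\sqrt m(1-\Lambda)$ converges to $G_2$ jointly with the above. Further, $\Lambda$ is a product of $n$ independent factors with mean $1$ and variance at most $4/(nN_z)$. So $m\,\E^*(1-\Lambda)^2\le m(e^{4/N_z}-1)=O(1)$. By uniform integrability,
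\[
\sqrt m\,\E^*[T_z(1-\Lambda)]\to c_z\,\E[G_2\I\{G_1>-w\}]=c_z\phi(w)\lim\chi(z)/\sigma .
\]
Both $\E^*T_z$ and $\E^*T_z\Lambda$ are eventually positive, so the absolute values can be dropped.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cart}}
Take $\gamma=2$ and the stated $a\le1/12$. Then $c_P=1/12$, $c_Q=1/24$, $7/30\le\chi(P)\le1/3$ and $\chi(Q)=-1/6$. Since $a/b\le1/9$ and $s^2\ge1/6$, (\ref{eq:sigma}) gives $\sigma\le2$. Thus $c_z|\chi(z)|\phi(1)/\sigma>1/1200$ for $z=P,Q$, whereas $\eps_n\sqrt m\le1/2000$. By Lemma \ref{lem:gap}, applied on $\{|W|\le1\}$, with probability at least $0.68-o(1)$ we have
\begin{equation}\label{eq:gaps}
R(P)>R(Q),\qquad e(P)>R(P)+\eps_n,\qquad e(Q)<R(Q)-\eps_n .
\end{equation}

Call the two points of $O$ with $Y=\pm1$ extreme. We take their total mass $bv$ to be $\alpha-a/4$ or $\alpha-11a/4$. In both cases, all five support points have mass at least $a$. Let $\mathcal E$ be the event that all five empirical frequencies are within $a/1000$ of these masses. Since $na^2/\ln n\to\infty$, Hoeffding's inequality gives $\p(\mathcal E^c)=o(a)$.

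Uniformly on $\mathcal E$, the frequencies in a full or OOB bag are within $a/500$ of the masses with probability $1-o(1)$. By (\ref{eq:trees}), on $\mathcal E$ and for large $n$, the test and OOB errors are at least $0.99$ at the extreme points, lie in $[0.03,0.2]$ at $P$ and $Q$, and are at most $0.01$ at the remaining point. Write $q=q_{n,\alpha}\{R_i\}$.

\emph{Undercoverage.} Let $bv=\alpha-a/4$. On $\mathcal E$, fewer than $k$ observations are extreme, and at least $k$ are extreme or in $P$. So $q\le0.2$, and the inflated interval misses the extreme points. If (\ref{eq:gaps}) also holds, then $q=R(P)$ and it misses $P$. Therefore
\[
\E H_\infty(\alpha,\eps_n)\ge(\alpha-a/4)(1-o(a))+a(0.68-o(1))\ge\alpha+a/4 .
\]

\emph{Overcoverage.} Let $bv=\alpha-11a/4$. On $\mathcal E$, fewer than $k$ observations are extreme or in $P$, and at least $k$ are extreme or in $P$ or $Q$. So $q\ge0.03$, and the deflated interval covers the remaining point, whose mass is $1-\alpha-a/4$. If (\ref{eq:gaps}) also holds, then $q=R(Q)$ and it covers $Q$. Therefore
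\[
1-\E H_\infty(\alpha,-\eps_n)\ge(1-\alpha-a/4)(1-o(a))+2a(0.68-o(1))\ge1-\alpha+a/4 .
\]
This proves both claims. \qed

\subsection{Proof of Theorem \ref{thm:zero}}
Here $b=\alpha/4>\gamma a$ and $\gamma<1$, so $c_P<c_Q<1/8$. Let $h=(nB)^{-1/4}$ (zero if $B=\infty$) and $\eps'=\eps_n+2h=o(n^{-1/2})$. By Lemma \ref{lem:gap}, the errors in $O$ tend to $1$, and those at $Q$ exceed those at $P$ by at least $c_Q-c_P-o_{\p}(1)$. Also $\phi(W)$ is bounded away from zero in probability. So with probability tending to one, $R(P)$ is the smallest OOB error, and $e(z)>R(P)+\eps'$ at all four support points.

The fraction of observations outside $P$ tends to $3\alpha/8<\alpha/2$. The quantile at level $\alpha/2$ is therefore $R(P)$ with probability tending to one, and $\E H_\infty(\alpha/2,\eps')\to1$. For $B=\infty$, the result follows by monotonicity in the level. For finite $B$, Lemma \ref{lem:transfer} with $u=\alpha/2$ gives $H_B(\alpha,\eps_n)\ge H_\infty(\alpha/2,\eps')-\Xi$. Finally, $\E\Xi\to0$ because $Bh^2=\sqrt{B/n}\to\infty$. \qed

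\section{Proof of Theorem \ref{thm:vote}}
Write $\eps=\eps_n$. Put $\omega=\min\{\alpha,1-\alpha\}/10$, $K=\lceil\omega n(240\eps)^2\rceil$ and $m=\omega n/K$. Then $m\le(240\eps)^{-2}$, $m\asymp\eps^{-2}$ and $m/\ln n\to\infty$. A number $\delta\to0$, depending only on $n,m,K$, is chosen below.

For each cell $c\in[K]$, give the points $(X,Y)=(c,\pm1/2)$ mass $\omega/(2K)$ each. Give $(0,1)$ mass $\alpha+\delta-\omega/2$, and give $(0,0)$ the rest. The base algorithm predicts $0$ at $X=0$. At $X=c$ it predicts
\[
\eps+\tfrac18\operatorname{sign}(\text{sum of the in-bag responses in cell }c),\qquad\operatorname{sign}(0)=0 .
\]

\subsection{The errors avoid an interval}
Suppose $n$ draws are made from $n$ or $n-1$ observations, of which $N_+$ positive and $N_-$ negative ones lie in a given cell, with $N_++N_-\le2m$. We claim that the bagged prediction in that cell is
\begin{equation}\label{eq:vote}
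\text{at least }\eps\text{ if }N_+\ge N_-,\qquad\text{at most }-\eps\text{ if }N_+<N_- .
\end{equation}
By symmetry, it is enough to show that the expected sign is at least $16\eps$ when $N_+>N_-$.

Match each negative observation with a positive one. Let $l$ and $l'$ be the numbers of draws of matched and unmatched observations in the cell. Given $l,l'$, twice the sum has the law of $S_l+l'$, where $S_l$ is a simple symmetric random walk. Its expected sign is
\[
\p(-l'<S_l\le l')\ge\I\{l'\ge1\}\binom l{\lfloor l/2\rfloor}2^{-l}\ge\frac{\I\{l'\ge1\}}{\sqrt{2(l+1)}} .
\]
We have $\p(l'\ge1)\ge1-1/e$ and $\E(l+1)\le4m$. So $l'\ge1$ and $l+1\le18m$ hold together with probability at least $0.4$. The expected sign is at least $1/(15\sqrt m)\ge16\eps$, which proves (\ref{eq:vote}).

All cells contain at most $2m$ observations with probability at least $1-Ke^{-m/3}\to1$. On that event, every test or OOB error is either \emph{high}, at least $1/2+\eps$, or \emph{low}, at most $1/2-\eps$. In each cell, exactly one of the two support points has a high test error. High test errors thus have total mass exactly $\alpha+\delta$. If fewer than $k$ OOB errors are high, the inflated radius is at most $1/2$, and so $H_\infty(\alpha,\eps)\ge\alpha+\delta$.

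\subsection{Counting the high OOB errors}
By (\ref{eq:vote}), a cell with counts $N_\pm$ in $D$ contributes
\[
g=N_+\I\{N_+\le N_-\}+N_-\I\{N_+\ge N_--1\}
\]
high OOB errors. The total variation distance between $\mathrm{Binomial}(n,\omega)$ and $\mathrm{Poisson}(n\omega)$ is at most $\omega$ \cite{bh}. At a cost of $\omega$ in probability, we may therefore treat the $2K$ counts as independent $\mathrm{Poisson}(m/2)$ variables. In that model,
\[
\E g=\tfrac m2\big[\p(N_++1\le N_-)+\p(N_+\ge N_-)\big]=m/2 .
\]
We have $g=N_++N_-$ if $N_+-N_-\in\{-1,0\}$, and $g=\min\{N_+,N_-\}$ otherwise. Given $N_++N_-=l$, the first case has probability $\binom l{\lfloor l/2\rfloor}2^{-l}\asymp(l+1)^{-1/2}$. For $j=2,3$, it contributes $\asymp m^{j-1/2}$ to $\E|g-m/2|^j$, while the second case contributes $O(m^{j/2})$.

The sum $\sum_cg_c$ therefore has variance $\Sigma^2\asymp Km^{3/2}\asymp n/\eps$. Its Lyapunov ratio is $O(m^{1/4}K^{-1/2})=O((n\eps^3)^{-1/2})\to0$. By the central limit theorem, in the original model,
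\[
\p\Big(\sum_cg_c\le\omega n/2-\Sigma\Big)\ge\Phi(-1)-\omega-o(1)\ge0.1-o(1).
\]
Choose $\delta=\Sigma/(2n)\asymp1/\sqrt{n\eps}$. The number of observations equal to $(0,1)$ is $n(\alpha+\delta-\omega/2)+O_{\p}(\sqrt n)$, and $\sqrt n=o(\Sigma)$. With probability at least $0.1-o(1)$, there are thus at most $\alpha n-\Sigma/4<k$ high OOB errors. The conditional loss is at least $(0.1-o(1))\delta$. \qed

\section{Proof of Theorem \ref{thm:sharp}}
The upper bounds follow from Corollary \ref{cor:finite}. Indeed, $e^{-B\eps^2/288}\le n^{-1/2}$, and $1/\sqrt{n\eps}\le1/(n\eps^2)$ when $\eps\le n^{-1/3}$.

For the lower bounds, Lemma \ref{lem:transfer} with $u=0$ and $h=\eps/2$ gives
\[
H_B(\alpha,\eps)\ge H_\infty(\alpha,2\eps)-\Xi,\qquad H_B(\alpha,-\eps)\le H_\infty(\alpha,-2\eps)+\Xi,
\]
where $\E\Xi\le2(n+1)n^{-4}$ is negligible against the claimed orders. If a lower bound failed, the ratio of the supremum to its claimed order would have nonpositive upper limit along some sequence with $n\to\infty$. Pass to a subsequence on which $n\eps^3$ is bounded or tends to infinity. In the first case $1/\sqrt{n\eps}=O(1/(n\eps^2))$, and Theorem \ref{thm:cart} at inflation $2\eps$ gives a contradiction. The second case arises only for the conditional loss. There $1/(n\eps^2)=o(1/\sqrt{n\eps})$, and Theorem \ref{thm:vote} at inflation $2\eps$ gives a contradiction. \qed

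\end{document}
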